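\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{{\cal N}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{HMC: the acceptance rate in finite dimension and a converse to the central limit theorem for the energy error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The acceptance rate of Hamiltonian Monte Carlo is commonly approximated by \(2\Phi(-\sqrt{\mu/2})\), where \(\mu\) is the expected energy error. Calvo, Sanz-Alonso and Sanz-Serna derived this formula from a central limit theorem, for Gaussian targets in which each coordinate makes a negligible contribution to \(\mu\). We keep their hypotheses on the means and allow arbitrary product targets. The formula is then the smallest possible limit of the acceptance rate, and it is attained if and only if the central limit theorem holds. This follows from two-sided inequalities, valid in every dimension, that need no smoothness and no moments beyond the mean. For a class of smooth products of \(n\) factors, the error of the formula at the usual step-lengths is of the optimal order \(1/n\), even over polynomially long trajectories. The characterization extends to mixing Markov random fields. For Gaussian targets we give the exact acceptance rate and its sharp range, in terms of Student distributions.
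\end{abstract}
{\small{\bf Keywords:} Hamiltonian Monte Carlo, expected acceptance rate, expected energy error, central limit theorem, infinite divisibility.}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \citep{duane,neal} proposes moves by following a numerical trajectory of a Hamiltonian system, and accepts them with a probability \(a\) determined by the energy error \(\Delta H\). Integrators for HMC are often designed to make \(\mu=\E(\Delta H)\) small, although what matters to the user is \(\E(a)\). The two are linked by the approximation
\begin{equation}\label{eq:A}
\E(a)\approx A(\mu):=2\Phi\big(-\sqrt{\mu/2}\big)
\end{equation}
of \citet{gupta}, where \(\Phi\) is the standard normal distribution function. It is exact if \(\Delta H\sim\N(\mu,2\mu)\).

Several sufficient conditions for \eqref{eq:A} to hold in the high-dimensional limit are known. \citet{beskos} treated products of identical factors, and \citet{kennedy} and \citet{norton} studied Gaussian targets. \citet[Theorem~8]{vogrinc} proved a central limit theorem for arrays of independent log-acceptance ratios, under a uniform Lindeberg condition on second moments. \citet{dobson} deal with general integrators and products of rescaled copies of one distribution.

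Our starting point is the paper by \citet{calvo}. Their Theorem~2 concerns Gaussian targets, and lets the integrator, the step-length and the number of steps vary freely with the dimension. It gives the central limit theorem and \eqref{eq:A} under two hypotheses: \(\mu\) converges, and the largest contribution of a coordinate to \(\mu\) tends to zero. Their Theorem~1 expresses \(\E(a)\) exactly in terms of \(\mu\) for univariate Gaussians (see \citet{song} for an extension to other samplers). We ask what those two hypotheses imply when the target is not Gaussian, and how large the error in \eqref{eq:A} is in a given dimension.

Section~\ref{sec:hmc} fixes the notation and recalls the symmetry of the energy error.

Section~\ref{sec:finite} is non-asymptotic. Theorem~\ref{th:gauss} gives the law of \(\Delta H\) and the sharp range of \(\E(a)\) for Gaussian targets of any dimension; it contains both theorems of \citet{calvo}. Our first main result (Theorem~\ref{th:main}) applies to all product targets. It shows that, up to a term of the size of the largest individual mean, \(\E(a)-A(\mu)\) is bounded \emph{above and below} by multiples of one nonnegative quantity, which also controls the distance from \(\Delta H\) to normality.

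Section~\ref{sec:limit} turns to limits. Our second main result (Theorem~\ref{th:limit}) says that, for arbitrary products satisfying the two hypotheses of \citet{calvo}, the limiting acceptance rate is at least \(A(\mu)\), with equality exactly when the central limit theorem holds. Thus the single number \(\E(a)\) decides whether the whole distribution of \(\Delta H\) approaches \(\N(\mu,2\mu)\). Every value in \([A(\mu),1]\) occurs, already for leapfrog and log-concave targets. Theorem~\ref{th:smooth} verifies the case of equality for a class of smooth non-Gaussian products, with polynomially long trajectories. With \(n\) factors and the usual step-lengths it gives an \(\mathcal O(1/n)\) error in \eqref{eq:A}, where the Berry--Esseen theorem would give \(\mathcal O(1/\sqrt n)\). Theorem~\ref{th:field} extends the lower bound and the characterization of equality to a class of dependent targets.

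Some ingredients come from other fields. Since \(\Delta H\) is a log-likelihood ratio, the link between its asymptotic normality and a Lindeberg condition is of a classical kind, as is the appearance of infinitely divisible limits \citep{lecam}. Berry--Esseen bounds for symmetric likelihood ratios are given by \citet{dong}. The lower bound in Lemma~\ref{le:key} is an analogue of the inequality \(\varphi(t)\ge1-\sigma^2t^2/2\) for real characteristic functions; see \citet{klebanov} for related extremal properties of the normal law. To our knowledge, the two-sided comparison in Theorem~\ref{th:main} and the resulting converse are new.

Two caveats are in order. All results are at stationarity and say nothing about mixing times. For dependent targets we obtain no rate, and the number of time-steps has to be small compared with the side of the lattice.

\section{Hamiltonian Monte Carlo}\label{sec:hmc}

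The target has density proportional to \(\exp(-V(\theta))\), with \(V:\R^d\to\R\) measurable. We write \(z=(\theta,p)\) and
\[
H(z)=V(\theta)+\tfrac12p^TM^{-1}p+\text{constant},
\]
where \(M\) is the mass matrix and the constant makes \(e^{-H}\) the density of a probability measure \(P\). Expectations refer to \(P\).

An integration leg is a measurable map \(\Psi\) of \(\R^{2d}\). We always assume that it preserves volume and is reversible: if \(\widehat\Psi\) is \(\Psi\) followed by \((\theta,p)\mapsto(\theta,-p)\), then \(\widehat\Psi\circ\widehat\Psi\) is the identity. The main examples consist of \(L\) time-steps of length \(\epsilon\) of a \emph{splitting integrator}, that is, a palindromic sequence of kicks \(p\leftarrow p-b_j\epsilon\nabla V(\theta)\) and drifts \(\theta\leftarrow\theta+c_j\epsilon M^{-1}p\) with \(\sum b_j=\sum c_j=1\). Leapfrog is a half kick, a drift and a half kick. The energy error and the acceptance probability are
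\[
\Delta H=H\circ\Psi-H=H\circ\widehat\Psi-H,\qquad a=\min\big(1,e^{-\Delta H}\big).
\]

We call a real random variable \(X\) \emph{balanced} if
\begin{equation}\label{eq:balanced}
\E\big(f(X)\big)=\E\big(e^{-X}f(-X)\big)\qquad\text{for all measurable }f\ge0,
\end{equation}
and we put \(\alpha(X)=\E(\min(1,e^{-X}))\). The change of variables \(z\mapsto\widehat\Psi(z)\) shows that \(\Delta H\) is balanced. This is the fluctuation relation of \citet{crooks}; see also \citet[Proposition~3]{vogrinc}.

It suffices to check \eqref{eq:balanced} for continuous \(f\) with compact support, so limits in distribution of balanced variables are balanced. By uniqueness of Laplace transforms, \eqref{eq:balanced} is also equivalent to
\begin{equation}\label{eq:laplace}
\E\big(e^{-sX}\big)=\E\big(e^{-(1-s)X}\big)<\infty,\qquad 0\le s\le1.
\end{equation}
Hence sums of independent balanced variables are balanced. Conversely, if a sum of independent, identically distributed variables is balanced, then so is each summand. The law \(\N(\mu,2\mu)\) is balanced, with Laplace transform \(e^{-\mu s(1-s)}\).

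\section{The expected acceptance rate in finite dimension}\label{sec:finite}

Throughout the section, \(t\ge0\) and
\[
u=t^2+\tfrac14 .
\]

\subsection{An integral formula}

Identities like the following are known in coding theory, where balanced laws are called symmetric \citep{richardson}.

\begin{lemma}\label{le:formula}
Let \(X\) be balanced and \(\psi(t)=\E(e^{-(1/2+it)X})\). Then
\begin{equation}\label{eq:even}
\E(X)=\E\big(X\tanh(X/2)\big)\in[0,\infty],\qquad \psi(t)=\E\left(\frac{\cos(tX)}{\cosh(X/2)}\right),
\end{equation}
and
\begin{equation}\label{eq:formula}
\alpha(X)=\frac1\pi\int_0^\infty\psi(t)\,\frac{dt}{u}.
\end{equation}
\end{lemma}
\emph{Proof.} Write \(f(x)=f(x)(e^{x/2}+e^{-x/2})/(2\cosh(x/2))\) and apply \eqref{eq:balanced} to the second term, to get
\begin{equation}\label{eq:sym}
\E\big(f(X)\big)=\E\left(\frac{e^{X/2}f(X)+e^{-X/2}f(-X)}{2\cosh(X/2)}\right).
\end{equation}
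Since \(\E(e^{-X})=1\), both \(e^{-X/2}\) and the negative part of \(X\) are integrable, and \eqref{eq:even} follows. For \eqref{eq:formula}, take expectations in
\[
\min(1,e^{-x})=e^{-x/2}e^{-|x|/2}=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{e^{-(1/2+it)x}}{t^2+1/4}\,dt.\qquad\square
\]

For \(\N(\mu,2\mu)\) we have \(\psi=e^{-u\mu}\), and \eqref{eq:formula} is a form of the formula of \citet{craig}:
\begin{equation}\label{eq:craig}
A(\mu)=\frac1\pi\int_0^\infty e^{-u\mu}\,\frac{dt}u .
\end{equation}
We shall also need
\begin{equation}\label{eq:derivatives}
\begin{split}
|A'(\mu)|&=\frac1\pi\int_0^\infty e^{-u\mu}\,dt=\frac{e^{-\mu/4}}{2\sqrt{\pi\mu}},\\
A''(\mu)&=\frac1\pi\int_0^\infty ue^{-u\mu}\,dt=\Big(\frac14+\frac1{2\mu}\Big)|A'(\mu)|.
\end{split}
\end{equation}

\subsection{Gaussian targets}

Let the target be a centered Gaussian, with arbitrary covariance and mass matrices, and let \(\Psi\) be linear. Choose coordinates in which \(P=\N(0,I_{2d})\), let \(T\) be the matrix of \(\widehat\Psi\) and put \(G=T^TT\). Then \(\Delta H=\frac12z^T(G-I)z\). Because \(T^2=I\), the matrix \(G^{-1}=TT^T\) is similar to \(G\), so the eigenvalues of \(G\) form \(d\) pairs \(\lambda_\ell,\lambda_\ell^{-1}\). Set
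\[
\mu_\ell=\tfrac12(\lambda_\ell+\lambda_\ell^{-1}-2),\qquad \mu_*=\max_\ell\mu_\ell,\qquad S=\sum_\ell\mu_\ell^2 .
\]
Taking the trace gives \(\mu=\E(\Delta H)=\sum_\ell\mu_\ell\). In the diagonal setting of \citet{calvo}, \(\mu_\ell\) is the expected energy error of the \(\ell\)-th coordinate. We assume \(\mu>0\) (otherwise \(\Delta H\equiv0\)) and define the effective dimension \(r=\mu^2/S\in[1,d]\).

For real \(k\ge1\), let \(F_k\) be Student's distribution function with \(k\) degrees of freedom, and put
\[
A_k(\mu)=2F_k\big(-\sqrt{\mu/2}\big).
\]

\begin{theorem}\label{th:gauss}
In this setting, \(\Delta H\) is distributed as \(W+\sqrt{2W}Z_0\), where \(W=\sum_{\ell=1}^d\mu_\ell Z_\ell^2\) and \(Z_0,\dots,Z_d\) are independent standard normal variables. Moreover
\begin{equation}\label{eq:exact}
\E(a)=\frac1\pi\int_0^\infty\prod_{\ell=1}^d(1+2u\mu_\ell)^{-1/2}\,\frac{dt}u
\end{equation}
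and
\begin{equation}\label{eq:student}
A(\mu)<A_d(\mu)\le\E(a)\le A_r(\mu)\le A_1(\mu)=1-\frac2\pi\arctan\sqrt{\frac\mu2}.
\end{equation}
Along any sequence of such problems with \(\mu\to\bar\mu\in(0,\infty)\), we have \(\E(a)\to A(\bar\mu)\) if and only if \(\mu_*\to0\). In that case \(\Delta H\) converges in distribution to \(\N(\bar\mu,2\bar\mu)\) and
\begin{equation}\label{eq:gaussrate}
\E(a)-A(\mu)\sim\bar\mu^2A''(\bar\mu)/r .
\end{equation}
\end{theorem}
\emph{Proof.} For \(0\le s\le1\),
\[
\E\big(e^{-s\Delta H}\big)=\det\big(I+s(G-I)\big)^{-1/2}=\prod_\ell\big(1+2s(1-s)\mu_\ell\big)^{-1/2}=\E\big(e^{-s(1-s)W}\big).
\]
This identifies the law of \(\Delta H\). Conditioning on \(W\) gives \(\E(a)=\E(A(W))\), which is \eqref{eq:exact} by \eqref{eq:craig}. In the same way,
\[
A_k(\mu)=\E\big(A(\mu\chi_k^2/k)\big)=\frac1\pi\int_0^\infty(1+2u\mu/k)^{-k/2}\,\frac{dt}u,
\]
and this decreases strictly to \(A(\mu)\) as \(k\uparrow\infty\). Thus \eqref{eq:student} follows from
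\[
r\log(1+2u\mu/r)\le\sum_\ell\log(1+2u\mu_\ell)\le d\log(1+2u\mu/d).
\]
The second inequality is concavity of the logarithm. The first is Jensen's inequality, with weights \(\mu_\ell/\mu\), for the convex function \(x\mapsto x^{-1}\log(1+2ux)=\int_0^{2u}(1+vx)^{-1}dv\).

The product in \eqref{eq:exact} is \(\psi=e^{-u\mu+y}\), where
\[
y=\sum_\ell\big(u\mu_\ell-\tfrac12\log(1+2u\mu_\ell)\big)\in[0,u^2S].
\]
Each term is nonnegative and increases with \(\mu_\ell\). Keeping only the largest, we see that \(\E(a)-A(\mu)\) stays away from zero along any subsequence on which \(\mu_*\) does.

Suppose now that \(\mu_*\to0\). Then \(\mathrm{Var}(W)=2S\le2\mu_*\mu\to0\), which gives the normal limit. For fixed \(t\) we have \(y/S\to u^2\), so \((\psi-e^{-u\mu})/(uS)\to ue^{-u\bar\mu}\). Once \(r\ge4\), this quotient lies between \(0\) and \(u\psi\le u(1+u\mu/2)^{-2}\). Dominated convergence and \eqref{eq:derivatives} give \eqref{eq:gaussrate}. \(\square\)
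\smallskip

One leapfrog step, with \(M=I\) and standard deviations \(\sigma_\ell\), has \(\mu_\ell=(\epsilon/\sigma_\ell)^6/32\). Hence all vectors of positive means occur, and for \(d\ge2\) and given \(\mu\) the acceptance rate takes every value in \([A_d(\mu),A_1(\mu))\). This accounts for the observation of \citet{calvo} that, for \(d=4\), the results of different integrators do not lie on one curve.

Transforms of the Gaussian energy error were used by \citet{kennedy} to obtain asymptotic expansions. Averaging \eqref{eq:craig} over \(W\) is a standard device in the analysis of fading channels \citep{simon}.

\subsection{Product targets}\label{sec:product}

Suppose now that \(\theta\) consists of \(n\) independent blocks of any dimensions, that \(M\) is block diagonal and that \(\Psi\) acts separately on each block. Then
\[
\Delta H=X=X_1+\dots+X_n,\qquad \E(a)=\alpha(X),
\]
with independent balanced \(X_\ell\). \emph{Nothing else will be used}, apart from finiteness of the means. We write
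\[
\mu_\ell=\E(X_\ell),\qquad \mu=\sum_\ell\mu_\ell,\qquad\mu_*=\max_\ell\mu_\ell,\qquad S=\sum_\ell\mu_\ell^2,
\]
and denote by \(\psi_\ell\) and \(\psi=\prod_\ell\psi_\ell\) the transforms of Lemma~\ref{le:formula}. The quantity that governs the error in \eqref{eq:A} is
\[
D=\sum_\ell\delta_\ell,\qquad \delta_\ell=\E\big(e^{-X_\ell/2}\big)-1+\frac{\mu_\ell}4 .
\]
By \eqref{eq:even}, \(\delta_\ell=\E(g(X_\ell))\) with
\[
g(x)=\frac x4\tanh\frac x2-1+\frac1{\cosh(x/2)},
\]
and in particular \(D\le\mu/4\). The next lemma is the key step: the remainder \(\psi_\ell-1+u\mu_\ell\) is controlled at all frequencies, from both sides, by its value at \(t=0\).

\begin{lemma}\label{le:key}
For all \(t\ge0\),
\begin{equation}\label{eq:key}
\delta_\ell\le\psi_\ell(t)-1+u\mu_\ell\le16u^2\delta_\ell .
\end{equation}
Furthermore, with an absolute constant \(c>0\),
\begin{equation}\label{eq:g}
c\min(x^4,|x|)\le g(x)\le\min\big(x^4/384,\,|x|/4\big).
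\end{equation}
\end{lemma}
\emph{Proof.} Put \(y=x/2\). By \eqref{eq:even}, the middle member of \eqref{eq:key} is the expectation, at \(x=X_\ell\), of
\[
\frac{ux\sinh y-\cosh y+\cos(tx)}{\cosh y}=\frac{N_0+t^2N_1+N_2}{\cosh y},
\]
where
\begin{align*}
N_0&=\frac y2\sinh y-\cosh y+1=\sum_{k\ge2}(k-1)\frac{y^{2k}}{(2k)!}=g(x)\cosh y,\\
N_1&=2y\sinh y-2y^2=\sum_{k\ge2}4k\frac{y^{2k}}{(2k)!},\\
N_2&=\cos(tx)-1+\tfrac12t^2x^2 .
\end{align*}
We have \(0\le N_1\le8N_0\) and \(0\le N_2\le16t^4y^4/24\le16t^4N_0\). As \(1+8t^2+16t^4=16u^2\), this proves \eqref{eq:key}.

Comparing coefficients gives \(N_0\le(y^4/24)\cosh y\), that is, \(g(x)\le x^4/384\). The bound \(g(x)\le|x|/4\) is clear. Finally \(g\) is continuous, positive for \(x\ne0\), and equivalent to \(x^4/384\) at the origin and to \(|x|/4\) at infinity. \(\square\)
\smallskip

Lemma~\ref{le:key} is of no use for large \(t\). Discarding the part \(t>t_0\) of \eqref{eq:formula} would cost a term of order \(1/t_0\). The next result reduces the cost to order \(1/t_0^2\), without any decay of \(\psi\). It borrows the convexity device behind P\'olya's criterion, and is related to Esseen's bound for concentration functions \citep{petrov}.

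\begin{lemma}\label{le:smooth}
Let \(t_0\ge1/2\) and \(u_0=t_0^2+1/4\). There is a function \(w\) with \(w(t)=1/u\) for \(t\ge t_0\) and \(0\le w\le\min(1/u,3/u_0)\) everywhere, such that the transform \(\psi\) of every balanced variable satisfies
\[
0\le\int_0^\infty w\psi\,dt\le\frac{24}{u_0}\int_0^{t_0}|\psi|\,dt .
\]
\end{lemma}
\emph{Proof.} Let \(f(t)=1/u\). For \(s\ge1/2\) we have \(0\le f''(s)\le6s^{-4}\). Define
\[
w(t)=\int_{t_0}^\infty(s-t)_+f''(s)\,ds .
\]
This is nonnegative and decreasing. It equals \(f\) on \([t_0,\infty)\), and on \([0,t_0]\) it is the tangent to \(f\) at \(t_0\). Hence \(w(0)=1/u_0+2t_0^2/u_0^2\le3/u_0\), and for \(t\le t_0\)
\[
f(t)-w(t)=\frac{(t_0-t)^2(t_0^2+2t_0t-1/4)}{uu_0^2}\ge0 .
\]

By \eqref{eq:even}, \(\psi(t)=\int\cos(tx)\rho(dx)\) for a finite positive measure \(\rho\). Therefore
\[
\int_0^\infty w\psi\,dt=\int_{t_0}^\infty J(s)f''(s)\,ds,
\]
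where
\[
J(s)=\int_0^s(s-t)\psi(t)\,dt=\int\frac{1-\cos(sx)}{x^2}\,\rho(dx)\ge0 .
\]
For \(s\ge t_0\), take \(k=\lceil s/t_0\rceil\le2s/t_0\). The inequality \(1-\cos(kx)\le k^2(1-\cos x)\) gives
\[
J(s)\le k^2J(s/k)\le ks\int_0^{t_0}|\psi|\,dt\le\frac{2s^2}{t_0}\int_0^{t_0}|\psi|\,dt .
\]
Integration against \(6s^{-4}\) produces the factor \(12/t_0^2\le24/u_0\). \(\square\)
\smallskip

\begin{theorem}\label{th:main}
Let \(X_1,\dots,X_n\) be independent and balanced, with \(0<\mu<\infty\). Then
\begin{equation}\label{eq:lower}
\alpha(X)\ge(1+D)\big(A(\mu)-\mu_*\beta(\mu)\big),\qquad \beta(\mu)=\frac{(14+\mu)e^{-\mu/4}}{8\sqrt{\pi\mu}},
\end{equation}
and
\begin{equation}\label{eq:upper}
|\alpha(X)-A(\mu)|\le2600\,\big(\mu^{-1}+\mu^{-3/2}\big)\,D .
\end{equation}
If \(\mu\) belongs to a compact set \(K\subset(0,\infty)\), then, with constants depending only on \(K\),
\begin{equation}\label{eq:converse}
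\sup_x\left|\prob(X\le x)-\Phi\Big(\frac{x-\mu}{\sqrt{2\mu}}\Big)\right|^2\le C_1D\le C_2\big(|\alpha(X)-A(\mu)|+\mu_*\big).
\end{equation}
\end{theorem}
\emph{Proof.} We begin with \eqref{eq:lower}. Note that \(\beta=(7/2+\mu/4)|A'|\) and that \(A\le4|A'|\), because \(1/u\le4\). So the right-hand side of \eqref{eq:lower} is negative if \(\mu_*>2\). Assume then that \(\mu_*\le2\), and take \(u_0=1/\mu_*\) in Lemma~\ref{le:smooth}.

For \(t\le t_0\) we have \(0\le u\mu_\ell\le1\). Since \(1-x\ge e^{-x}(1-x^2)\) on \([0,1]\), Lemma~\ref{le:key} gives
\[
\psi_\ell\ge(1+\delta_\ell)(1-u\mu_\ell)\ge(1+\delta_\ell)e^{-u\mu_\ell}(1-u^2\mu_\ell^2)\ge0 .
\]
Multiplying, \(\psi\ge(1+D)e^{-u\mu}(1-u^2S)\) on \([0,t_0]\). The weight \(1/u-w\) is nonnegative and vanishes beyond \(t_0\), and \(\int w\psi\ge0\). Hence
\begin{align*}
\alpha(X)&\ge\frac{1+D}\pi\int_0^\infty\Big(\frac1u-w\Big)(1-u^2S)e^{-u\mu}\,dt\\
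&\ge\frac{1+D}\pi\int_0^\infty\Big(\frac1u-3\mu_*-uS\Big)e^{-u\mu}\,dt\\
&=(1+D)\big(A(\mu)-3\mu_*|A'(\mu)|-SA''(\mu)\big).
\end{align*}
Now \(S\le\mu_*\mu\) and \eqref{eq:derivatives} yield \eqref{eq:lower}.

To prove \eqref{eq:upper}, we first show that
\begin{equation}\label{eq:meanbound}
\min(u\mu_\ell,u^2\mu_\ell^2)\le128u^2\delta_\ell .
\end{equation}
From \eqref{eq:key} and \(\psi_\ell\ge-1\), we have \(v\mu_\ell-2\le16v^2\delta_\ell\) for every \(v\ge1/4\). We obtain \eqref{eq:meanbound} by choosing \(v=4u\) if \(u\mu_\ell\ge1\), and \(v=4/\mu_\ell\) if \(0<u\mu_\ell<1\).

Since \(0\le e^{-x}-1+x\le\min(x,x^2)\) for \(x\ge0\), both \(\psi_\ell\) and \(e^{-u\mu_\ell}\) exceed \(1-u\mu_\ell\) by an amount in \([0,128u^2\delta_\ell]\). Thus
\[
|\psi_\ell-e^{-u\mu_\ell}|\le128u^2\delta_\ell .
\]
Next, \(b_\ell=\exp(-u\mu_\ell+128u^2\delta_\ell)\) is at least as large as each of \(|\psi_\ell|\), \(e^{-u\mu_\ell}\) and \(1/e\). Indeed, if \(u\mu_\ell\ge1\) then \(b_\ell\ge1\) by \eqref{eq:meanbound}, and if \(u\mu_\ell<1\) then \(0\le\psi_\ell\le e^{\psi_\ell-1}\le b_\ell\) by \eqref{eq:key}. Replacing the factors one at a time,
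\[
|\psi|\le e^{-u\mu+128u^2D},\qquad|\psi-e^{-u\mu}|\le128e\,u^2D\,e^{-u\mu+128u^2D}.
\]

If \(D>\mu/128\), then \eqref{eq:upper} is trivial. Otherwise take \(u_0=\mu/(256D)\ge1/2\) in Lemma~\ref{le:smooth} (\(D>0\) by \eqref{eq:g}). On \([0,t_0]\) the exponent in the last display is at most \(-u\mu/2\). We write
\[
\pi\big(\alpha(X)-A(\mu)\big)=\int_0^{t_0}\Big(\frac1u-w\Big)(\psi-e^{-u\mu})\,dt+\int_0^\infty w\psi\,dt-\int_0^\infty we^{-u\mu}\,dt .
\]
By Lemma~\ref{le:smooth}, the last two integrals both lie in \([0,24\pi|A'(\mu/2)|/u_0]\). Therefore
\begin{align*}
|\alpha(X)-A(\mu)|&\le128eD\,A''(\mu/2)+\frac{6144D}\mu|A'(\mu/2)|\\
&\le\frac{(6492+87\mu)e^{-\mu/8}}{\sqrt{2\pi}}\,\frac D{\mu^{3/2}}\le\frac{2600D}{\mu^{3/2}} .
\end{align*}

It remains to prove \eqref{eq:converse}. Its second inequality follows from \eqref{eq:lower} and \(D\le\mu/4\), which give
\[
DA(\mu)\le\alpha(X)-A(\mu)+(1+\mu/4)\beta(\mu)\mu_* .
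\]
For the first we may assume that \(D\) is smaller than a constant depending on \(K\). Let \(Y_\ell=X_\ell1_{\{|X_\ell|\le1\}}\). By \eqref{eq:g},
\[
\sum_\ell\E(Y_\ell^4)+\sum_\ell\E\big(|X_\ell|;|X_\ell|>1\big)=\mathcal O(D),
\]
so \(X=\sum_\ell Y_\ell\) outside an event of probability \(\mathcal O(D)\). By \eqref{eq:sym}, \(\E(Y_\ell)=\E(Y_\ell\tanh(Y_\ell/2))\), whence \((\E(Y_\ell))^2\le\E(Y_\ell^4)/4\). Using also \(0\le y^2-2y\tanh(y/2)\le y^4/12\) and the Cauchy--Schwarz inequality, we find
\[
\sum_\ell\E(Y_\ell)=\mu+\mathcal O(D),\qquad\sum_\ell\mathrm{Var}(Y_\ell)=2\mu+\mathcal O(D),\qquad\sum_\ell\E(|Y_\ell|^3)=\mathcal O(\sqrt D).
\]
The Berry--Esseen theorem \citep[Chapter~5]{petrov} bounds the Kolmogorov distance from \(\sum_\ell Y_\ell\) to the normal law with the same mean and variance by an absolute multiple of \(\sum_\ell\E(|Y_\ell-\E Y_\ell|^3)/(\sum_\ell\mathrm{Var}(Y_\ell))^{3/2}\), which is \(\mathcal O(\sqrt D)\). That normal law is within \(\mathcal O(D)\) of \(\N(\mu,2\mu)\). \(\square\)
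\smallskip

The constants have not been optimized. For \(\mu\in K\), the theorem says that
\[
cD-C\mu_*\le\E(a)-A(\mu)\le CD,\qquad D\asymp\sum_\ell\E\big(\min(X_\ell^4,|X_\ell|)\big),
\]
with \(c,C>0\) depending only on \(K\). In particular, with \(n\) identically distributed errors, \eqref{eq:A} overestimates the acceptance rate by at most \(\mu\beta(\mu)/n\), whatever the target and the integrator.

\section{The high-dimensional limit}\label{sec:limit}

We now consider sequences of problems, along which the target, the integrator, \(\epsilon\) and \(L\) may all change. The index of the sequence is not shown. We always assume that
\begin{equation}\label{eq:hyp}
\mu=\E(\Delta H)\to\bar\mu\in(0,\infty).
\end{equation}
By \eqref{eq:even}, the variables \(\Delta H\) are then tight. (If \(\mu\to0\), the same identity shows that \(\Delta H\to0\) in probability.)

\subsection{A converse to the central limit theorem}

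\begin{theorem}\label{th:limit}
Consider product targets as in Section~\ref{sec:product}, and assume \eqref{eq:hyp} and \(\mu_*\to0\). Then
\begin{equation}\label{eq:liminf}
\liminf\E(a)\ge2\Phi\big(-\sqrt{\bar\mu/2}\big),
\end{equation}
and the following statements are equivalent:
\begin{itemize}
\item[(i)] \(\E(a)\to2\Phi(-\sqrt{\bar\mu/2})\).
\item[(ii)] \(\Delta H\) converges in distribution to \(\N(\bar\mu,2\bar\mu)\).
\item[(iii)] \(D\to0\).
\item[(iv)] \(\sum_\ell\E(|X_\ell|;|X_\ell|>\eta)\to0\) for every \(\eta>0\).
\end{itemize}
\end{theorem}
\emph{Proof.} The bound \eqref{eq:liminf} follows from \eqref{eq:lower}. The implications (i)\(\Rightarrow\)(iii)\(\Rightarrow\)(ii) follow from \eqref{eq:converse}, and (ii)\(\Rightarrow\)(i) holds because \(\min(1,e^{-x})\) is bounded and continuous. For \(0<\eta\le1\), \eqref{eq:g} gives
\[
c\eta^3|x|1_{\{|x|>\eta\}}\le g(x)\le\eta^2x\tanh(x/2)+|x|1_{\{|x|>\eta\}} .
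\]
Taking expectations and summing over \(\ell\) shows that (iii) and (iv) are equivalent. \(\square\)

\subsection{A quartic example}

For Gaussian targets, (i)--(iv) follow from the two hypotheses on the means. We now show that in general those hypotheses impose no restriction on the limit other than \eqref{eq:liminf}.

\begin{proposition}\label{pr:sharp}
Let \(\bar\mu>0\) and \(\bar a\in[A(\bar\mu),1]\). There is a sequence of products of univariate Gaussian densities and densities proportional to \(\exp(-x^4/4)\), integrated by leapfrog with \(M=I\), such that \(\mu=\bar\mu\), \(\mu_*\to0\) and \(\E(a)\to\bar a\).
\end{proposition}
\emph{Proof.} Theorem~\ref{th:gauss} covers \(\bar a=A(\bar\mu)\). Otherwise write \(\bar a=A(\mu')\) with \(0\le\mu'<\bar\mu\).

Let \(m_L(\epsilon)\) be the expected energy error after \(L\) steps for \(V(x)=x^4/4\). It is a polynomial in \(\epsilon\) with \(m_L(0)=0\). We claim that \(m_L(L^{-2})\to\infty\) as \(L\to\infty\). The scaled positions \(y_j=\epsilon x_j\) satisfy
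\[
y_1=y_0+\epsilon^2p-y_0^3/2,\qquad y_{j+1}=2y_j-y_{j-1}-y_j^3 .
\]
If \(y_0\in[3,4]\), \(|p|\le1\) and \(\epsilon\le1\), induction gives \(|y_{j+1}|\ge y_j^2\), so that \(|x_L|\ge3^{2^L}\). For \(\epsilon=L^{-2}\), these initial conditions have \(x_0^4/4+p^2/2\le64L^8+1\), and their probability is at least a constant times \(\exp(-64L^8)\). Their contribution to \(m_L\) therefore diverges. The negative part of the energy error has expectation at most \(1\), and the claim follows.

Fix \(n\). For all large \(L\) there is thus \(\epsilon_L\in(0,L^{-2})\) with \(m_L(\epsilon_L)=(\bar\mu-\mu')/n\). Since \(L\epsilon_L\to0\), the displacement over the leg, and with it the energy error, tends to zero at each fixed \((x,p)\). Take \(n\) quartic coordinates, and choose \(L\) so large that their total energy error exceeds \(1/n\) in absolute value with probability less than \(1/n\).

If \(\mu'>0\), add \(n\) Gaussian coordinates of standard deviation \(\sigma\). The expected error of each is a nonnegative polynomial in \(\epsilon_L/\sigma\) that vanishes at zero. It is not identically zero, because the propagation matrix has an eigenvalue of modulus greater than \(1\) when \(\epsilon_L/\sigma>2\). So \(\sigma\) can be chosen to make it equal to \(\mu'/n\).

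As \(n\to\infty\), Theorem~\ref{th:gauss} shows that the total error converges in distribution to \(\N(\mu',2\mu')\). Hence \(\E(a)\to A(\mu')\). \(\square\)
\smallskip

In this example part of the mean is carried by very rare unstable trajectories. Strict inequality in \eqref{eq:liminf} may also come from errors of moderate size. Take \(n\) copies of \(V(x)=x^2/2+1_{\{x>0\}}\), and one leapfrog step with force \(-x\) and \(\epsilon=1/n\). The quadratic part contributes \(\mathcal O(n\epsilon^3)\) to \(\Delta H\) in mean, and each coordinate crosses the origin with probability of order \(1/n\). The limit of \(\Delta H\) is then a difference of two independent Poisson variables.

\subsection{Smooth products and long integration legs}

We next give a non-Gaussian class for which \eqref{eq:hyp} does imply the central limit theorem. Let \(M=I\), and let there be \(n\) blocks of a fixed dimension, with
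\[
V(\theta)=\sum_{\ell=1}^nV_\ell(\theta_\ell/\sigma_\ell),\qquad V_\ell(x)=\tfrac12|x|^2+U_\ell(x).
\]
We assume that, for each \(j\ge1\), the derivatives of order \(j\) of the \(U_\ell\) are bounded uniformly in \(x\), \(\ell\) and \(n\). The factors may be multimodal and all different. The splitting integrator has order at least \(\nu\ge2\). It may change with \(n\), provided that its number of stages and its coefficients stay bounded. Put \(h_\ell=\epsilon/\sigma_\ell\).

\begin{theorem}\label{th:smooth}
In this setting, assume \eqref{eq:hyp} as \(n\to\infty\), and suppose that \(\max_\ell h_\ell\le n^{-\gamma}\) and \(L\le n^{N}\) for some \(\gamma,N>0\). Then \(\Delta H\) converges in distribution to \(\N(\bar\mu,2\bar\mu)\), and
\[
\E(a)=2\Phi\big(-\sqrt{\mu/2}\big)+\mathcal O\Big(\sum_{\ell=1}^nh_\ell^{4\nu}\Big).
\]
\end{theorem}
\emph{Proof.} Consider one block. After rescaling, its potential is \(V_\ell\), its step-length is \(h=h_\ell\), and \(L\le h^{-b}\) with \(b=\lceil N/\gamma\rceil\). Denote its energy by \(H\) and its numerical trajectory by \(z=z_0,z_1,\dots,z_L\), and put \(\langle z\rangle=1+|z|\). Constants below do not depend on \(\ell\) or \(n\). We claim that, for small \(h\) and some \(m'\),
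\begin{equation}\label{eq:pointwise}
|H(z_L)-H(z)|\le Ch^\nu\langle z\rangle^{m'}.
\end{equation}

We use the modified Hamiltonian of a splitting method \citep[Sections~IX.3--IX.4]{hairer}. There is a function \(\widetilde H=H+\sum_{j=\nu}^{b+\nu}h^jH_j\) such that, for each fixed \(z\), \(\widetilde H(z_1)-\widetilde H(z)=\mathcal O(h^{b+\nu})\). The \(H_j\) are linear combinations of iterated Poisson brackets of the kinetic and potential energies, with coefficients that are polynomials in those of the method. Under our assumptions the \(H_j\), and each derivative with respect to \(h\in[0,1]\) of \(\widetilde H(z_1)-\widetilde H(z)\), are bounded by polynomials in \(|z|\). By Taylor's theorem, for some \(m\ge1\),
\[
|\widetilde H(z)-H(z)|\le Ch^\nu\langle z\rangle^m,\qquad|\widetilde H(z_1)-\widetilde H(z)|\le Ch^{b+\nu}\langle z\rangle^m .
\]

Suppose first that \(\langle z\rangle^m\le1/h\). As \(\nabla U_\ell\) is bounded, there is \(\kappa\ge1\) such that \(H(z')\le H(z)+1\) implies \(\langle z'\rangle\le\kappa\langle z\rangle\). If \(j\le L\) and \(\langle z_i\rangle\le\kappa\langle z\rangle\) for all \(i<j\), then \(\langle z_j\rangle\le C\langle z\rangle\) and
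\[
|H(z_j)-H(z)|\le C(h^\nu+Lh^{b+\nu})\langle z\rangle^m\le2Ch^\nu\langle z\rangle^m\le2Ch^{\nu-1}.
\]
For small \(h\) this is at most \(1\), so \(\langle z_j\rangle\le\kappa\langle z\rangle\). Induction gives \eqref{eq:pointwise}.

Suppose next that \(\langle z\rangle^m>1/h\). A time-step is the sum of a uniformly bounded map and the linear time-step for \(U_\ell=0\). The latter acts on each scalar pair \((x,p)\) by a matrix with unit determinant, equal diagonal entries (by reversibility) and off-diagonal entries \(r_{12}=h+\mathcal O(h^2)\), \(r_{21}=-h+\mathcal O(h^2)\). This matrix preserves the form \((r_{12}p^2-r_{21}x^2)/h\), so its powers are bounded uniformly for small \(h\). Hence \(|z_L|\le C(|z|+L)\le C'\langle z\rangle^{mb}\). Since \(H\) grows quadratically and \(1\le h^\nu\langle z\rangle^{m\nu}\), we again obtain \eqref{eq:pointwise}.

Each moment of \(z\) is bounded uniformly, so \eqref{eq:pointwise} gives \(\E(|X_\ell|^q)\le C_qh_\ell^{\nu q}\) for every \(q\ge1\). In particular \(\mu_*\to0\). The sum in Theorem~\ref{th:limit}(iv) is at most \(C_q\eta^{1-q}n^{1-\gamma\nu q}\), which tends to zero if \(q\) is large. This proves the normal limit. Finally \(D\le\sum_\ell\E(X_\ell^4)/384\), and \eqref{eq:upper} gives the error term. \(\square\)
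\smallskip

With the usual scaling \(h_\ell=\mathcal O(n^{-1/(2\nu)})\), the error is \(\mathcal O(1/n)\). The same is true for the scales \(\sigma_\ell=1/\ell\) and step-lengths \(\epsilon=\mathcal O(n^{-5/4})\) of the test problem in \citet{calvo}, where \(\nu=2\). This order cannot be improved: by \eqref{eq:student} and \eqref{eq:gaussrate}, the error for \emph{every} Gaussian target in \(\R^d\) is at least \(A_d(\mu)-A(\mu)\sim\bar\mu^2A''(\bar\mu)/d\).

\subsection{Dependent targets}

Let \(\theta=(\theta_i)_{i\in\mathbb Z_n}\) consist of \(n\) layers arranged on a circle, and let
\[
V(\theta)=\sum_{i\in\mathbb Z_n}v(\theta_i,\theta_{i+1}),
\]
with \(v\) continuously differentiable. Both \(v\) and the common dimension of the layers may depend on \(n\). Translation-invariant nearest-neighbour models on a torus of side \(n\) are of this form. We take \(M=I\) and a splitting integrator, and denote by \(R\) the total number of kicks in a leg.

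We say that the targets are \emph{mixing} if, for each \(k\ge2\) and \(\eta>0\), the total variation distance between the joint law of \(\theta_{I_1},\dots,\theta_{I_k}\) and the product of their laws tends to zero as \(n\to\infty\), uniformly over arcs \(I_1,\dots,I_k\subset\mathbb Z_n\) at mutual distances at least \(\eta n\). Lattice models that satisfy Dobrushin's uniqueness condition are examples \citep[Chapter~8]{georgii}.

\begin{theorem}\label{th:field}
Assume that the targets are mixing, that \(R=o(n)\) and that \eqref{eq:hyp} holds. Then every subsequential limit in distribution of \(\Delta H\) is infinitely divisible, and \eqref{eq:liminf} holds. Moreover \(\E(a)\to2\Phi(-\sqrt{\bar\mu/2})\) if and only if \(\Delta H\) converges in distribution to \(\N(\bar\mu,2\bar\mu)\).
\end{theorem}
\emph{Proof.} We apply Bernstein's method of large and small blocks to likelihood ratios. Let \(Q\) be the image of \(P\) under \(\widehat\Psi\). It has density \(\exp(-H\circ\widehat\Psi)\), so that \(\Delta H=\log(dP/dQ)\). For a set \(E\) of layers, let \(P_E,Q_E\) be the laws of \(z_E\), and put \(\Lambda_E=\log(dP_E/dQ_E)\).

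Each layer of \(\widehat\Psi(z)\) depends only on the layers of \(z\) within distance \(R\). Hence both \(P\) and \(Q\) are mixing and invariant under rotations of the circle, and their log-densities are sums of terms that involve at most \(2R+2\) consecutive layers. Also \(P(F)\le e^cQ(F)+P(\Delta H>c)\) for every event \(F\) and every \(c\). By tightness of \(\Delta H\), convergence to zero in \(Q\)-probability implies convergence to zero in \(P\)-probability.

We first show that \(P\) and \(Q\) nearly agree on short arcs. The affinity \(B(P,Q)=\int\sqrt{dP\,dQ}\) does not decrease on passing to marginals, is multiplicative on products and is uniformly continuous in total variation. By Jensen's inequality, \(B(P,Q)=\E(e^{-\Delta H/2})\ge e^{-\mu/2}\). Fix \(k\ge2\) and let \(J\) be an arc with at most \(n/(2k)\) layers. For large \(n\) it has \(k\) rotated copies at mutual distances at least \(n/(3k)\), and mixing gives
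\[
B(P_J,Q_J)^k\ge e^{-\bar\mu/2}-o(1).
\]
Since \(\TV^2\le1-B^2\), for each \(E\subset J\) we obtain
\begin{equation}\label{eq:short}
\E\big(|1-e^{-\Lambda_E}|\big)=2\,\TV(P_E,Q_E)\le2\sqrt{\bar\mu/k}+o(1).
\end{equation}

Now fix \(m\ge2\) and \(k\ge m\). Divide the circle into \(m\) arcs \(I_j\) of equal length, separated by gaps \(G_j\) of length \(n/(4k)+\mathcal O(1)\), and put \(I=\bigcup_jI_j\). Let \(J_j\) be \(G_j\) enlarged by \(2R+2\) layers on each side. For large \(n\) it has at most \(n/(2k)\) layers and meets no other gap. Under either measure the gaps are conditionally independent given \(z_I\), and the conditional law of \(z_{G_j}\) depends only on \(z_{J_j\setminus G_j}\). Therefore
\[
\Delta H=\Lambda_I+\sum_{j=1}^m\big(\Lambda_{J_j}-\Lambda_{J_j\setminus G_j}\big).
\]
By \eqref{eq:short}, the sum tends to zero in \(P\)-probability when \(n\to\infty\) and then \(k\to\infty\). Furthermore
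\[
\Lambda_I-\sum_{j=1}^m\Lambda_{I_j}=\log\frac{dP_I}{d(\bigotimes_jP_{I_j})}-\log\frac{dQ_I}{d(\bigotimes_jQ_{I_j})}.
\]
By mixing, as \(n\to\infty\) the first logarithm tends to zero in \(P\)-probability. The second does so in \(Q\)-probability, and hence in \(P\)-probability. Mixing and rotation invariance also show that, under \(P\), the joint law of the \(\Lambda_{I_j}\) is within \(o(1)\) in total variation of that of \(m\) independent copies of \(\Lambda_{I_1}\).

Let \(\zeta\) be the limit of \(\Delta H\) along a subsequence. Letting \(k\to\infty\) slowly enough with \(n\), we find that \(\zeta\) is a limit in distribution of sums \(Y_1+\dots+Y_m\) of independent, identically distributed variables. The summands are tight, because \(\prob(\pm Y_1>c)^m\le\prob(\pm\sum_jY_j>mc)\). So \(\zeta\) is itself distributed as such a sum. As \(m\) is arbitrary, \(\zeta\) is infinitely divisible.

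By Section~\ref{sec:hmc}, \(\zeta\) and its summands are balanced. By \eqref{eq:even} and Fatou's lemma, \(\mu':=\E(\zeta)\le\bar\mu\). If \(\mu'=0\), then \(\zeta=0\) and \(\alpha(\zeta)=1>A(\bar\mu)\). Otherwise apply Theorem~\ref{th:main} to the \(m\) summands, for which \(\mu_*=\mu'/m\), and let \(m\to\infty\). From \eqref{eq:lower},
\[
\alpha(\zeta)\ge A(\mu')\ge A(\bar\mu).
\]
If \(\alpha(\zeta)=A(\bar\mu)\), then \(\mu'=\bar\mu\), and \eqref{eq:converse} shows that \(\zeta\sim\N(\bar\mu,2\bar\mu)\). Since \(\Delta H\) is tight and \(\E(a)\to\alpha(\zeta)\) along the subsequence, the remaining assertions follow. \(\square\)
\smallskip

No bounds on the derivatives of \(v\) and no expansion in \(\epsilon\) were needed. On a torus with \(d=n^s\) sites, the customary choice \(L\asymp d^{1/4}\) satisfies \(R=o(n)\) for a fixed integrator when \(s\le3\).

\section{Conclusions}

For product targets whose blocks make negligible contributions to the expected energy error, and for mixing Markov fields with \(o(n)\) kicks per leg, \(2\Phi(-\sqrt{\mu/2})\) is the least limiting acceptance rate compatible with the mean \(\mu\). Its validity is equivalent to the central limit theorem for the energy error. Reducing \(\mu\) therefore raises a sharp asymptotic guarantee on the acceptance rate, whether or not the energy error is normal.

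For products, the error of the formula is determined in every dimension by the quantity \(D\), up to constant factors and a term of order \(\mu_*\). It is \(\mathcal O(1/n)\) for the smooth targets of Theorem~\ref{th:smooth} at the usual step-lengths, and for Gaussian targets it is given exactly by a one-dimensional integral.

\end{document}
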